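\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{claim}{Original claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\SEP}{SEP}
\DeclareMathOperator{\DISP}{DISP}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\alg}{\textsc{DBMSTClu}}

\title{Exact Recovery in Tree-based Clustering: a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the exact recovery theorem of Pinot, Morvan, Yger, Gouy-Pailler and Atif, which states that the algorithm \alg{} finds any partition of a graph into weakly homogeneous clusters. This statement cannot be proved at full strength, because it is false, already on a path with six vertices. We prove a corrected version from a single inequality. For two clusters, it covers exactly the instances on which the original conclusion holds. For more clusters, it uses two further hypotheses, and counterexamples show that neither can be dropped.
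\end{abstract}

\section{Introduction}

A classical way to cluster a weighted graph is to compute a Minimum Spanning Tree (MST) and delete some of its edges~\citep{Zahn}. The clusters obtained can have any shape. The method is also convenient when the weights are confidential, as with traffic between web sites, since only a tree has to be released. The algorithm \alg{} of \citet{Morvan} chooses the deleted edges greedily and decides by itself when to stop.

\citet{PMYGA} built a differentially private clustering method on this algorithm. Their accuracy analysis rests on an exact recovery result, their Theorems~7--9 and Corollary~3.1, which we take as the main theorem of that paper. (All numbers refer to the arXiv version.) Its proof has three parts: the algorithm does not stop early, it cuts no wrong edge, and it stops once the clusters are found. Each part is a separate computation, and each of the three statements turns out to be false. We therefore determine what can be proved, and prove it by a shorter route.

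\textbf{Contributions:} 1) We give a five-line proof, at full strength, that clusters are subtrees of every MST (their Theorem~6). 2) We prove a corrected recovery theorem, in which one bound handles all wrong cuts at all steps. For two clusters its condition is necessary and sufficient. 3) We disprove the original statement by three examples, one for each hypothesis we add. No earlier result is used in the proofs.

\section{Preliminaries}

\subsection{Notations}

Throughout, $\G=(V,E,w)$ is a connected simple graph with $N$ vertices and weights in $(0,1]$, and $\T$ is a spanning tree of $\G$. The forest induced by $\T$ on $X\subset V$ is $\T_{|X}$. We call $X$ a \emph{subtree} if this forest is nonempty and connected, and the edges of $X$ are then those of $\T_{|X}$. An edge \emph{leaves} $X$ if exactly one of its endpoints is in $X$. Cutting an edge of a subtree splits it into two subtrees, called its \emph{sides}.

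\subsection{Guarantees for MST-based clustering}

The description of clusters as subtrees of an MST appears in \citet{Xu}, and was taken up by \citet[Section~4.1]{Pinot} and \citet{PMYGA}. Our proof of it is the argument of \citet{PMYGA}, with the classical cut property in place of their case analysis.

\citet{Morvan} studied single steps of \alg. They observed that singletons have the best possible validity index, and gave a criterion for the cut of a heaviest edge to improve the index. Examples~\ref{ex:leaf} and~\ref{ex:spread} exploit these two phenomena.

The only earlier argument for exact recovery that we know is that of \citet{PMYGA}, and we know of no correction to it. We keep its induction on the cuts. We also keep two ideas from the proof of their Theorem~8: homogeneity bounds the index of a piece of a cluster, and a side that retains an edge between clusters has nonpositive index. The simplification comes from making the first bound two-sided and the second quantitative, so that they add up to one inequality (Lemma~\ref{lem:key}).

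\section{Tree-based clustering}

We present 1) the subtree property, 2) the algorithm and its recovery guarantee, 3) the consequences for the private method.

\subsection{Framework for MST-based clustering}

\begin{definition}[Cluster, after \citealp{PMYGA}]\label{def:cluster}
A set $C\subset V$ with $|C|\ge3$ is a cluster if, for every nonempty $A\subsetneq C$, all the vertices of $V\setminus A$ nearest to $A$ in the shortest-path distance belong to $C$.
\end{definition}

The ambient set of the original definition is taken to be $V$, as it is in the original proof. Since weights are positive, the vertices nearest to $A$ are the outer endpoints of the lightest edges of $\G$ leaving $A$.

\begin{theorem}\label{thm:subtree}
If $\T$ is an MST of $\G$, every cluster $C$ is a subtree. Equivalently, the path in $\T$ between two vertices of $C$ stays in $C$.
\end{theorem}

\begin{proof}
Suppose that a component $A$ of $\T_{|C}$ differs from $C$. Some lightest edge of $\G$ leaving $A$ belongs to $\T$. Indeed, if such an edge $e$ is not in $\T$, the cycle of $\T+e$ contains another edge $f$ leaving $A$, and $w(f)\le w(e)$ because $\T+e-f$ is a spanning tree. The outer endpoint of this tree edge is nearest to $A$, so it lies in $C$. This contradicts the maximality of $A$.
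\end{proof}

\subsection{Deterministic MST-based clustering}

\subsubsection{\alg{} algorithm}

\begin{definition}[Validity index, after \citealp{Morvan}]
Let $X\ne V$ be a subtree. Its dispersion $\DISP(X)$ is the largest weight of an edge of $X$, or $0$ if $|X|=1$. Its separation $\SEP(X)$ is the smallest weight of an edge of $\T$ leaving $X$. Its validity index and its score are
\[
\nu(X)=\frac{\SEP(X)-\DISP(X)}{\max(\SEP(X),\DISP(X))},\qquad S(X)=|X|\,\nu(X).
\]
The index (DBCVI) of a partition of $V$ into subtrees is the sum of their scores divided by $N$.
\end{definition}

\alg{} starts from the partition $\{V\}$ with the index initialized to $-1$, so we set $S(V)=-N$. While the index is below $1$, it selects an uncut edge whose cut gives the largest index. It makes this cut if the index does not decrease, and stops otherwise. Nothing below depends on how ties are broken.

For an edge $e$ of a subtree $X$, let $F(X,e)$ be the sum of the scores of the two sides. Cutting $e$ in the component $X$ changes the index by $(F(X,e)-S(X))/N$. The definition of $\nu$ also gives, for $0<a\le b$,
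\begin{equation}\label{eq:range}
\DISP(X),\ \SEP(X)\in[a,b]\quad\Longrightarrow\quad|\nu(X)|\le1-a/b .
\end{equation}

\subsubsection{\alg{} exact recovery proof}

Fix a partition $\Pi$ of $V$ into $K\ge2$ subtrees, each with at least three vertices. By Theorem~\ref{thm:subtree}, this covers every partition into $K\ge 2$ clusters when $\T$ is an MST, so we call the members of $\Pi$ clusters. The case $K=1$ must be excluded, because the algorithm always makes a first cut.

An edge of $\T$ is \emph{inner} if it lies within a cluster, and is a \emph{bridge} otherwise. Two clusters joined by a bridge are \emph{neighbors}. Let $m_C$ and $M_C$ be the smallest and largest weights of the inner edges of $C$.

\begin{definition}[Homogeneity, after \citealp{PMYGA}]
A cluster $C$ is homogeneous if $\SEP(C)>M_C^2/m_C$. In that case $\SEP(C)>M_C$ and
\begin{equation}\label{eq:hom}
\nu(C)=1-M_C/\SEP(C)>1-m_C/M_C\ge0 .
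\end{equation}
\end{definition}

The \emph{weak} homogeneity of \citet{PMYGA} is this condition for every MST, and their \emph{strong} homogeneity extends it to every spanning tree. We only need it for $\T$.

\begin{claim}[\citealp{PMYGA}, Corollary 3.1]
If $\T$ is an MST and all clusters are weakly homogeneous, then \alg{} makes $K-1$ cuts and returns $\Pi$.
\end{claim}

The correction uses two more notions.

\begin{definition}[Stability]
A cluster $C$ is stable if cutting off a single vertex lowers its score, that is, $1+S(C\setminus\{x\})<S(C)$ for every leaf $x$ of $\T_{|C}$.
\end{definition}

\begin{definition}[Spread]
The spread is $\sigma=1-L/U$, where $L$ and $U$ are the smallest and largest weights of a bridge.
\end{definition}

\begin{lemma}\label{lem:key}
Let $e$ be an inner edge of a homogeneous and stable cluster $C$. For every subtree $X\supset C$,
\[
F(X,e)<\nu(C)\,\bigl(|C|-|X\setminus C|\bigr).
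\]
\end{lemma}

\begin{proof}
Write $v=\nu(C)$. The edge $e$ splits $C$ into $Y_1,Y_2$, and splits $X$ into $Z_1\supset Y_1$ and $Z_2\supset Y_2$. Bridges leaving $C$ are heavier than $e$, so $\SEP(Y_j)=w(e)$. Thus either $Y_j$ is a singleton and $\nu(Y_j)=1$, or $|\nu(Y_j)|\le1-m_C/M_C<v$ by \eqref{eq:range} and \eqref{eq:hom}. It follows that
\begin{equation}\label{eq:halves}
S(Y_j)\ge-v|Y_j|\qquad\text{and}\qquad S(Y_1)+S(Y_2)<v|C|,
\end{equation}
where the second inequality is stability if some $Y_j$ is a singleton.

If $Z_j\ne Y_j$, then $Z_j$ contains a bridge leaving $C$, while $e$ leaves $Z_j$. So $\DISP(Z_j)\ge\SEP(C)>M_C\ge\SEP(Z_j)$, which gives $\nu(Z_j)\le M_C/\SEP(C)-1=-v$. By the first part of \eqref{eq:halves},
\[
S(Z_j)\le S(Y_j)-v\,|Z_j\setminus Y_j| .
\]
This also holds if $Z_j=Y_j$. Sum over $j=1,2$ and use the second part of \eqref{eq:halves}.
\end{proof}

\begin{theorem}\label{thm:main}
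Assume that every cluster $C$ is homogeneous and satisfies
\begin{enumerate}
\item[(a)] $|C|\le|C'|+|C''|$ whenever $C'$ and $C''$ are distinct neighbors of $C$;
\item[(b)] $S(C)\ge2\sigma N$.
\end{enumerate}
Then \alg{} makes $K-1$ cuts and returns $\Pi$ if and only if every cluster is stable.
\end{theorem}

\begin{proof}
A partition without singletons has index below $1$, so the algorithm stops there exactly when every cut lowers the index. In particular, stability is necessary.

Assume stability, and suppose that only bridges have been cut so far. Each component is then a cluster, or a \emph{mixed} subtree, meaning a union of at least two clusters. It suffices to show that the algorithm continues while a mixed component remains, and that it does not cut an inner edge next.

Let $X$ be a mixed component. Contracting its clusters gives a tree, so some cluster $C$ is \emph{pendant}: exactly one bridge $f$ of $X$ leaves it. By \eqref{eq:range}, mixed subtrees other than $V$ have $|\nu|\le\sigma$. Hence $S(X)\le\sigma N$, which also holds for $X=V$. Likewise $\nu(X\setminus C)\ge-\sigma$, because $X\setminus C$ is mixed or is a cluster. By (b), for every pendant $C$,
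\begin{equation}\label{eq:bridge}
F(X,f)\ \ge\ S(C)-\sigma|X\setminus C|\ \ge\ \sigma N\ \ge\ \max(0,S(X)).
\end{equation}
So cutting $f$ does not lower the index, and the algorithm continues.

Now let $e$ be an inner edge of any cluster $C$, let $X$ be its component, and apply Lemma~\ref{lem:key}.
\begin{itemize}
\item If $X=C$, then $F(X,e)<S(X)$, so cutting $e$ lowers the index.
\item If $C$ is pendant in $X$, its bridge $f$ has $F(X,e)<F(X,f)$ by \eqref{eq:bridge}, since (b) implies $\nu(C)\ge\sigma$.
\item Otherwise $X$ contains two neighbors of $C$. Then $F(X,e)<0$ by (a), and the bridge of any pendant cluster of $X$ does better by \eqref{eq:bridge}.
\end{itemize}
In no case is $e$ cut.
\end{proof}

\begin{corollary}\label{cor:two}
\alg{} recovers a partition into two homogeneous clusters if and only if both are stable.
\end{corollary}

\begin{proof}
There is a single bridge, so (a) is vacuous and (b) holds with $\sigma=0$.
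\end{proof}

Stability follows from a slightly stronger form of homogeneity.

\begin{proposition}\label{prop:stable}
A cluster $C$ with $n$ vertices is homogeneous and stable as soon as
\[
\SEP(C)>\frac{n}{n-1}\cdot\frac{M_C^2}{m_C}.
\]
The factor $n/(n-1)$, which is at most $3/2$, cannot be lowered for any $n\ge3$.
\end{proposition}

\begin{proof}
Homogeneity is clear. For a leaf $x$, \eqref{eq:range} gives
\[
1+S(C\setminus\{x\})\ \le\ n-(n-1)\,m_C/M_C\ <\ n-n\,M_C/\SEP(C)\ =\ S(C).
\]
The strict inequality is equivalent to the hypothesis. The first inequality is an equality when $C$ is a path with weights $M_C,m_C,\dots,m_C$ starting at $x$.
\end{proof}

The experiments of \citet{PMYGA} use two clusters, inner weights in $[0.1,0.3]$ and a bridge heavier than $0.9$. If both clusters have $50$ vertices, raising $0.9$ to $0.92$ is enough to guarantee recovery.

\subsection{Private MST-based clustering}

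Theorem~\ref{thm:main} does not require $\T$ to be minimal. It therefore applies to the noisy tree on which their private algorithm \textsc{PTClust} runs \alg, whenever that tree meets the hypotheses. Their Theorems~13 and~14 address only the topology and the homogeneity of this tree, which by the next section do not imply recovery. We neither use nor reprove their privacy statements and probability bounds.

\section{Counterexamples}\label{sec:ex}

In each example $\G=\T$ is a tree, so homogeneity coincides with its weak and strong forms. Every bridge is heavier than every inner edge, so the members of $\Pi$ satisfy Definition~\ref{def:cluster}. Each example meets the hypotheses of the original claim, and violates exactly one of stability, (a) and (b).

\begin{example}[An unstable cluster]\label{ex:leaf}
Take the path on six vertices with weights
\[
0.3,\quad0.1,\quad1,\quad0.1,\quad0.3 .
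\]
Its two halves are homogeneous, since $0.3^2/0.1<1$, and each has score $3(1-0.3)=2.1$. Cutting an edge of weight $0.3$ replaces this score by $1+2(1-1/3)=7/3>2.1$. So the algorithm cannot stop at $\Pi$.

The proof of Theorem~9 in \citet{PMYGA} overlooks that a side can be a singleton, of dispersion $0$.
\end{example}

\begin{example}[Unbalanced sizes]\label{ex:size}
Let $0<t\le1/10$. The first cluster is a path $x_1,\dots,x_{27}$ whose first three edges have weight $2t$ and whose other edges have weight $t$. Two more clusters are three-vertex paths with weights $t$, each joined to $x_1$ by a bridge of weight $1$. All three are homogeneous and stable by Proposition~\ref{prop:stable}, and (b) holds because $\sigma=0$. For either bridge $f$,
\[
F(V,f)=3(1-t)+0\ <\ 3\ <\ 24\cdot\tfrac12+9(2t-1)=F(V,x_3x_4).
\]
So the first cut is an inner edge, however small $t$ is.

The proof of their Theorem~8 reduces to two adjacent clusters. This ignores that a side of a bridge may contain other bridges.
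\end{example}

\begin{example}[Unequal bridges]\label{ex:spread}
Let $0<t\le1/10$ and $K=2k\ge6$. Chain $K$ three-vertex paths with weights $t$ into one path. Give weight $1$ to the middle bridge and weight $1-1/k$ to the others. The clusters are homogeneous and stable by Proposition~\ref{prop:stable}, and (a) holds.

Cutting the middle bridge gives two halves, each of score $3k\cdot(1/k)=3$. Every other cut, of the whole path or of a half, has $F<3$. Indeed, at least one side contains a bridge, and such a side has $\SEP\le1-1/k\le\DISP$, hence score at most $0$. A side without a bridge lies within a cluster and has score below $3$. So the algorithm cuts the middle bridge and stops with two components.

Here $\sigma=2/K$, while (b) asks for $\sigma\le\nu(C)/(2K)$, and $\nu(C)\to1$ as $t\to0$. The factor $2$ in (b) therefore cannot be replaced by any constant below $1/2$.

The second case in the proof of their Theorem~7 asserts that cutting a heaviest edge lowers the validity index on neither side. This fails for both halves.
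\end{example}

The supplementary material shows that the original claim is not rescued by choosing another ground truth in these examples, nor by forbidding singletons.

\section{Conclusion}

Homogeneity alone does not make \alg{} recover a partition. With two clusters, the only obstruction is the removal of a single vertex, and a factor $n/(n-1)$ in the homogeneity condition rules it out. With more clusters, their sizes and the spread of the bridges matter too. In both cases the guarantee follows from Lemma~\ref{lem:key}. Conditions (a) and (b) cannot be deleted, but we do not claim that every recoverable instance satisfies them. An exact characterization for $K\ge3$ is left open.

\begin{thebibliography}{9}

\bibitem[Morvan et~al.(2018)]{Morvan}
A.~Morvan, K.~Choromanski, C.~Gouy-Pailler and J.~Atif.
Graph sketching-based space-efficient data clustering.
In \emph{SIAM International Conference on Data Mining}, 2018. arXiv:1703.02375.

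\bibitem[Pinot(2018)]{Pinot}
R.~Pinot.
Minimum spanning tree release under differential privacy constraints.
arXiv:1801.06423, 2018.

\bibitem[Pinot et~al.(2018)]{PMYGA}
R.~Pinot, A.~Morvan, F.~Yger, C.~Gouy-Pailler and J.~Atif.
Graph-based clustering under differential privacy.
In \emph{Conference on Uncertainty in Artificial Intelligence}, 2018. arXiv:1803.03831.

\bibitem[Xu et~al.(2001)]{Xu}
Y.~Xu, V.~Olman and D.~Xu.
Minimum spanning trees for gene expression data clustering.
\emph{Genome Informatics}, 12:24--33, 2001.

\bibitem[Zahn(1971)]{Zahn}
C.~T. Zahn.
Graph-theoretical methods for detecting and describing Gestalt clusters.
\emph{IEEE Transactions on Computers}, C-20(1):68--86, 1971.

\end{thebibliography}

\section*{SUPPLEMENTARY MATERIAL}

\section{Proofs regarding other readings of the original claim}

\subsection{The ground truth in the examples is unique}

In each example, $\Pi$ is the only partition into at least two homogeneous clusters. Indeed, a homogeneous cluster $C$ has $\SEP(C)>M_C$, so it is a component of the forest formed by the edges of weight at most $M_C$. It remains to list the proper components of this kind with at least three vertices.

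In Example~\ref{ex:leaf}, they are the members of $\Pi$. In Example~\ref{ex:size}, the only other one is $\{x_4,\dots,x_{27}\}$, and a partition using it could not cover $x_1$. In Example~\ref{ex:spread}, the only others are the two halves, which are not homogeneous since $(1-1/k)^2/t\ge40/9>1$.

\subsection{Forbidding singletons}

\citet{PMYGA} regard singletons as noise and neglect noise in their proofs, although their algorithm may create singletons. Consider the variant that never makes a cut with a singleton side.

For the remaining cuts, Lemma~\ref{lem:key} holds without stability. In its proof, either $Z_j=Y_j$ has at least two vertices and $\nu(Z_j)<v$, or $Z_j\ne Y_j$ and $\nu(Z_j)\le-v$. In both cases $S(Z_j)<v|Y_j|-v|Z_j\setminus Y_j|$, and summing gives the lemma. Cutting a bridge of a mixed subtree never creates a singleton, so the sufficiency proof of Theorem~\ref{thm:main} is unchanged.

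This variant therefore recovers homogeneous clusters under (a) and (b) alone. In particular, it satisfies the original claim for $K=2$ with no added hypothesis. For general $K$ the claim still fails, because the outcomes of Examples~\ref{ex:size} and~\ref{ex:spread} rely on no singleton cut.

\end{document}
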